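# When Do Optimal Policies Determine a Dynamic Program?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isomorphic dynamic programs have the same optimal policies. We study the converse for programs with finitely many states and actions, irreducible and nondeterministic transitions, and policy operators that are smooth, nondegenerate, monotone contractions. Call such a program *rigid* if every other such program that shares an optimal plan with it, under each history-dependent restriction of the action sets, is isomorphic to it state by state on the attainable values. We prove that a program is rigid if and only if it has no finite forecast horizon. The key step is to show that the values of deterministic plans form a finite union of intervals, however heavily the future is discounted. For Markov decision processes in our class with rational data, rigidity is decidable. If such a process is rigid and every transition is random, optimal choices determine its discount factor, its transition probabilities, and its rewards up to scale and shaping.

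## 1. Introduction

The same sequential decision problem can often be written in several ways. Stachurski and Zhang (2026) make this precise by calling two dynamic programs isomorphic when one order isomorphism conjugates all of their policy operators. They show that isomorphic programs have the same optimal policies, and that multiplicative Kreps–Porteus preferences are isomorphic to risk-sensitive preferences.

This paper asks whether isomorphism is the only reason for two programs to agree. Agreement on one stationary problem says little, since it amounts to finitely many inequalities. But an isomorphism that acts state by state also preserves optimal choices when the action sets are restricted in any announced way that depends on the history of states. Does agreement under all such restrictions force an isomorphism?

We give an exact answer for the *regular* programs of Section 3. These have finitely many states and actions, irreducible transitions with some randomness, and policy operators that are smooth, nondegenerate, monotone contractions. There are two cases (Theorem 5.1).

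- For some $N$, an optimal current action can always be found from the restrictions of the next $N$ periods. Then there are arbitrarily close regular programs that share an optimal plan with the given one under every restriction, but are not isomorphic to it state by state.
- No such $N$ exists. Then every regular program that shares optimal plans in this sense is isomorphic to the given one on the attainable values. The isomorphism is automatically differentiable.

In the second case, the sign of the comparison between a single pair of actions already determines the program. The reason is Theorem 3.1. Without risk, an impatient agent with finitely many actions can attain a mere Cantor set of values. In a regular program the attainable values always form a finite union of intervals, so a change on one branch of the future can be offset exactly on another.

We then classify the standard models, assuming that every transition is random and excluding two Epstein–Zin parameter ratios. In the second case, the identification found by Stachurski and Zhang is the only coincidence among the additive, risk-sensitive, multiplicative Kreps–Porteus and Epstein–Zin families.

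Our work is related to the literature on identification. Ng, Harada and Russell (1999) characterize the reward changes that preserve optimal policies for all transition laws. Magnac and Thesmar (2002), Abbring and Daljord (2020) and Cao, Cohen and Szpruch (2021) study additive models in which choice probabilities are observed; Rawat and Rust (2026) survey the area. Batra (2026) shows that the optimal actions for all state–action rewards need not determine the transition kernel. Axiomatic treatments, from Koopmans (1960) to Haskell (2026), start from a complete ranking of plans over a continuum of outcomes. Here the outcomes are finite, choices are deterministic, the aggregator is unknown, and only the menus vary.

Forecast horizons are a classical notion; see Bès and Sethi (1988). Their link with stability of behavior has a precedent in Rabin's (1963) work on probabilistic automata. Theorem 3.1 adapts the thickness arguments developed for sums of Cantor sets by Newhouse (1979), Cabrelli, Hare and Molter (1997) and Astels (2000). It uses no randomization of actions, in contrast to convexity results such as those of Main and Randour (2025). Under our assumption on transitions, it also decides whether a deterministic plan attains a given expected discounted reward. Chatterjee, Forejt and Wojtczak (2013) raised that question for general Markov decision processes. Its deterministic case, the target discounted-sum problem of Boker, Henzinger and Otop (2015), is not covered here.

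Section 2 fixes notation. Section 3 describes regular programs and their attainable values, and Section 4 introduces menus. Section 5 states the main result, Section 6 gives applications and Section 7 concludes. Longer proofs are in the appendix.

## 2. Preliminaries

An *abstract dynamic program* (ADP) is a pair $\mathcal A=(V,\{T_\sigma\}_{\sigma\in\Sigma})$, where $V$ is partially ordered and each $T_\sigma$ is an order-preserving self-map of $V$ (Sargent and Stachurski, 2025). Two ADPs are *isomorphic* under an order isomorphism $F\colon V\to\hat V$ if $FT_\sigma=\hat T_\sigma F$ for every $\sigma$. We call $F$ *statewise* if $(Fv)(x)=f_x(v(x))$ for increasing bijections $f_x$.

Throughout we fix a finite state space $X$, finite nonempty action sets $\Gamma(x)$, and nonempty sets $S(x,a)\subset X$ of possible next states. The policy set is $\Sigma=\prod_x\Gamma(x)$. All programs that we compare share these objects, and we assume:

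**(R)** For every $\sigma\in\Sigma$, the graph with edges $x\to y$ for $y\in S(x,\sigma(x))$ is strongly connected and is not a single cycle.

For a Markov decision process (MDP), this says that each transition matrix $P_\sigma$ is irreducible and is not a permutation matrix.

## 3. Regular Programs

### 3.1. Definition and examples

Let $V=\prod_xI_x$ be a product of nondegenerate compact intervals, ordered pointwise. Let
$$(T_\sigma v)(x)=B(x,\sigma(x),v),$$
where $B(x,a,\cdot)$ maps $V$ into $I_x$ and is $C^2$ near $V$. An *advantage function* is a difference $\Delta=B(x,a,\cdot)-B(x,b,\cdot)$ with $a\ne b$ in $\Gamma(x)$. The program is *regular* if:

**(A1)** On $V$, the derivative $\partial_yB(x,a,\cdot)$ is positive for $y\in S(x,a)$ and zero otherwise, and $\sum_y\partial_yB(x,a,\cdot)<1$.

**(A2)** Every advantage function has nonzero gradient at each of its zeros in $V$.

**(A3)** The operators $T_\sigma$ do not all have the same fixed point.

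It is *analytic* if each $B(x,a,\cdot)$ is real analytic near $V$. Let $m>0$ be a lower bound for the positive derivatives in (A1), let $\lambda<1$ be an upper bound for the sums, and let $L=\max_x|I_x|$.

Let $\underline v$ and $\bar v$ be the fixed points of the Bellman min- and max-operators. For every action,
$$\underline v(x)\le B(x,a,\underline v)\le B(x,a,\bar v)\le\bar v(x).$$
Thus $[\underline v,\bar v]$ is invariant, and the set of states where $\underline v=\bar v$ is closed under transitions. By (R) and (A3) that set is empty. Hence $\ell:=\min_x(\bar v(x)-\underline v(x))>0$.

**Example 3.1 (Standard models).** Let $P(x,a,\cdot)$ be a distribution with support $S(x,a)$. Abbreviate $r=r(x,a)$ and $Pv=\sum_yP(x,a,y)v(y)$.

| Model | $B(x,a,v)$ | Full value space |
|---|---|---|
| MDP | $r+\beta Pv$ | $\mathbb R^X$ |
| Risk-sensitive | $r+(\beta/\nu)\ln Pe^{\nu v}$ | $\mathbb R^X$ |
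| Multiplicative Kreps–Porteus | $r\,(Pv^\nu)^{\beta/\nu}$ | $(0,\infty)^X$ |
| Epstein–Zin | $\{r^\alpha+\beta(x)(Pv^\gamma)^{\alpha/\gamma}\}^{1/\alpha}$ | $(0,\infty)^X$ |

Here $\nu,\alpha,\gamma\ne0$, with $0<\beta<1$ in the first three rows and $r>0$ in the last two. We assume (A3), and that no two actions at a state have both the same reward and the same transition law.

In the last row we take $\beta(x)>0$, set $\theta=\gamma/\alpha$, and assume that the ADP is order stable in the sense of Stachurski and Zhang (2026). Their Theorem 6.2 gives the exact condition when discounting is exogenous. By their Proposition 3.1 and their optimality theorems, the least and greatest policy values $\underline v,\bar v$ then exist and solve the Bellman equations.

Restrict each model to $[\underline v,\bar v]$, and take logarithms of values in the last two rows. The result is regular and analytic. The sums in (A1) equal $\beta$ in the first three rows. In the last row they equal $q/(r^\alpha+q)$, where $q=\beta(x)(Pv^\gamma)^{\alpha/\gamma}$. For (A2), the gradient of $B(x,a,\cdot)$ is a positive multiple of $(P(x,a,y)\omega_y)_y$, with weights $\omega_y>0$ that do not depend on $a$. Equal gradients therefore force equal transition laws, and equal values then force equal rewards.

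### 3.2. Lifetime values

A *history* of date $t$ is a sequence $h=(x_0,\dots,x_t)\in X^{t+1}$. Its last state is written $x_h$. A *plan* $\pi$ assigns an action $\pi(h)\in\Gamma(x_h)$ to every history. By contraction, the system
$$u(h)=B\big(x_h,\pi(h),u(h,\cdot)\big),\qquad u(h)\in I_{x_h},\tag{1}$$
has a unique solution. We call $u(h)$ the *continuation value* at $h$ and set $v_\pi(x)=u(x)$.

Let $\Pi_x$ be the set of plans restricted to histories that start at $x$, and let $U(\xi)$ be the value at $x$ of $\xi\in\Pi_x$. Plans that agree before date $n$ have values within $\lambda^nL$ of each other. Hence $U$ is continuous in the product topology, and
$$K_x:=U(\Pi_x)$$
is compact, with least element $\underline v(x)$ and greatest element $\bar v(x)$.

The set $K=\prod_xK_x$ of all $v_\pi$ is invariant under each $T_\sigma$. We call the ADP $(K,\{T_\sigma\})$ the *core* of $\mathcal A$. Values outside $K$ play no part in evaluating plans.

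**Theorem 3.1.** *Under (R), if $\mathcal A$ is regular, then each $K_x$ is a finite union of nondegenerate compact intervals.*

Call the connected components of $K_x$ its *blocks of order $0$*. Its blocks of order $n+1$ are the intervals $B(x,a,\prod_yJ_y)$, where $a\in\Gamma(x)$ and $J_y$ is a block of $K_y$ of order $n$. A *cell* is a product $\prod_yJ_y$ of blocks of order $|X|$. The cells are finitely many nondegenerate boxes whose union is $K$.

## 4. Optimality under Menus

A *menu rule* $R$ assigns a nonempty set $R(h)\subset\Gamma(x_h)$ to each history. It depends on past states but not on past actions. Let $u^R$ be the unique solution, with $u^R(h)\in I_{x_h}$, of
$$u^R(h)=\max_{a\in R(h)}B\big(x_h,a,u^R(h,\cdot)\big).\tag{2}$$
A plan is *$R$-optimal* if it selects a maximizer in (2) at every history. By the usual monotone contraction argument, its continuation values equal $u^R$ and dominate those of every plan that obeys $R$.

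Two regular programs $\mathcal A$ and $\hat{\mathcal A}$ are *compatible* if, for every menu rule $R$, some plan is $R$-optimal for both. Hats always refer to the second program.

**Lemma 4.1.** *Two regular programs are compatible if and only if*
$$\Delta(v_\pi)\,\hat\Delta(\hat v_\pi)\ge0\tag{3}$$
*for every plan $\pi$ and every pair of corresponding advantage functions.*

Suppose the cores are isomorphic under a statewise map $F=(f_x)$. Applying $f_{x_h}$ to (1) and using uniqueness gives $\hat U=f_x\circ U$ on $\Pi_x$. The two programs then rank all plans alike and have the same $R$-optimal plans for every $R$. In particular, they are compatible.

An integer $N$ is a *forecast horizon* for $\mathcal A$ if the following holds for every $R$ and $x$: some action is a maximizer in (2) at the history $(x)$ for all menu rules that agree with $R$ at dates $0,\dots,N$.

## 5. Rigid Programs

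### 5.1. A converse to the isomorphism theorem

Call a regular program *rigid* if its core is statewise isomorphic to the core of every regular program compatible with it.

**Theorem 5.1.** *Under (R), the following are equivalent for a regular program $\mathcal A$:*

1. *$\mathcal A$ has no forecast horizon.*
2. *Some advantage function takes both positive and negative values on one cell.*
3. *$\mathcal A$ is rigid.*

*If they fail, there are regular programs arbitrarily $C^2$-close to $\mathcal A$ that are compatible with it and whose cores are not statewise isomorphic to its core. They can be taken analytic if $\mathcal A$ is.*

Both cases occur. In an MDP with distinct rewards at each state and small $\beta$, no advantage function vanishes on $K$, so condition 2 fails. The next result gives a simple test in the other direction.

**Corollary 5.2.** *A regular program is rigid if some advantage function vanishes at an interior point of $K$ where at least two of its partial derivatives are nonzero.*

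*Proof.* Near that point the zero set is a hypersurface on which no coordinate is locally constant. It therefore contains a nearby point that lies on no face of any cell. That point is interior to a cell, and the advantage function changes sign there. ∎

One menu rule is enough to test compatibility.

**Corollary 5.3.** *Draw the menus $R(h)$ independently and uniformly from the nonempty subsets of $\Gamma(x_h)$. Almost surely, the following holds for all regular $\mathcal A$ and $\hat{\mathcal A}$: if they have a common $R$-optimal plan and $\mathcal A$ has no forecast horizon, then their cores are statewise isomorphic.*

*Proof.* Almost surely, for each $x$, every finite pattern of menus starting at $x$ occurs after some history ending in $x$. Suppose (3) fails for a plan $\pi$ and actions $a,b\in\Gamma(x)$. Consider the pattern that offers $\{a,b\}$ and then forces $\pi$ for $n$ periods. For large $n$ it leaves the programs with no common maximizer, whatever follows. So a common $R$-optimal plan implies (3). Now apply Lemma 4.1 and Theorem 5.1. ∎

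### 5.2. Regularity of isomorphisms

The definition of isomorphism is ordinal, but risk makes every statewise isomorphism smooth.

**Proposition 5.4.** *Under (R), let $F=(f_x)$ be a statewise isomorphism between the cores of two regular programs. Then $f_x$ is $C^1$ with positive derivative on each component of $K_x$, including its endpoints. If both programs are analytic, $F$ extends to an analytic statewise isomorphism between their restrictions to the order intervals $[\underline v,\bar v]$.*

## 6. Applications

### 6.1. Classifying the standard models

We count the risk-sensitive and multiplicative Kreps–Porteus models as one family, since the logarithm identifies them (Stachurski and Zhang, 2026, Section 6.3).

**Theorem 6.1.** *Assume (R) and that every $S(x,a)$ has at least two elements. Let $\mathcal A$ and $\hat{\mathcal A}$ be models from Example 3.1, with $\theta\ne\pm1$ for any that is Epstein–Zin. Suppose $\mathcal A$ has no forecast horizon. Then they are compatible if and only if they are statewise isomorphic on their full value spaces. In that case they belong to the same family, and:*

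1. *For MDPs, $\hat\beta=\beta$, $\hat P=P$ and $\hat r=cr+d(x)-\beta Pd$ for some $c>0$ and $d\in\mathbb R^X$.*
2. *For the risk-sensitive family, $\hat\beta=\beta$.*
3. *For Epstein–Zin models, $\hat\theta=\theta$, and the isomorphism satisfies $(Fv)(x)^{\hat\gamma}=c_xv(x)^\gamma$ with constants $c_x>0$.*

### 6.2. Markov decision processes

**Proposition 6.2.** *Under (R), consider MDPs as in Example 3.1.*

1. *Fix $r$ and $P$. Suppose that two policies have different long-run average rewards, and that two actions at some state have different transition laws. Then the MDP is rigid for all $\beta$ close enough to one.*
2. *If $r$, $P$ and $\beta$ are rational, then the components of each $K_x$ have computable rational endpoints. One can therefore decide whether a given rational number is the value of a plan, and whether the MDP is rigid.*

*Proof.* Set $K^0=[\underline v,\bar v]$ and $K^{n+1}_x=\bigcup_aB(x,a,K^n)$, where $K^n=\prod_xK^n_x$. Then $K^n_x$ contains $K_x$. It is a finite union of intervals of length at most $\lambda^nL$ whose endpoints lie in $K_x$. By Theorem 3.1 these intervals are eventually shorter than every gap of $K_x$. So $K^n=K$ for large $n$, and $K^{n+1}=K^n$ already implies $K^n=K$.

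This gives a terminating computation of $K$, and hence of the cells. Condition 2 of Theorem 5.1 can be checked at their vertices, which proves part 2.

For part 1, let $g_-<g_+$ be the extreme average rewards. By irreducibility, as $\beta\to1$,
$$\underline v=\frac{g_-}{1-\beta}+O(1),\qquad \bar v=\frac{g_+}{1-\beta}+O(1).$$
The same expansions hold for $B(x,a,\underline v)$ and $B(x,a,\bar v)$. For $\beta$ near one the intervals $B(x,a,K^0)$ therefore have a common point, so $K^1=K^0=K$. The advantage function of the two given actions has a nonzero gradient whose entries sum to zero. It vanishes within a bounded distance of the center of $K$, so Corollary 5.2 applies. ∎

### 6.3. The roles of history and risk

Let $X=\{0,1\}$. At each state the actions are the pairs $(i,j)\in\{0,1\}^2$. The reward is $i$, and the next state is $j$ with probability $1-\varepsilon$. Put $b=\beta(1-2\varepsilon)$.

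Let $0<\varepsilon<1/2$. Then $K_0=K_1$, and the advantage of $(i,1)$ over $(i,0)$ is $b(v(1)-v(0))$. By Corollary 5.2 this MDP is rigid for every $\beta\in(0,1)$, however small. By Theorem 6.1, no two different pairs $(\beta,\varepsilon)$ give compatible programs.

Now allow only menus that depend on the date and the current state. Optimal plans can be taken of the same form. For such a plan, the difference $d_t$ between the continuation values of the two states satisfies
$$d_t=e_t+be_t'd_{t+1},\qquad e_t,e_t'\in\{-1,0,1\}.$$
Every advantage is thus a power series in $b$ with coefficients in $\{-1,0,1\}$ that do not depend on the parameters. If $b<1/2$, its sign is that of its first nonzero coefficient. So these menus cannot distinguish any two programs with $b<1/2$.

Finally, let $\varepsilon=0$, so that (R) fails. The advantage is now such a power series for every plan. All $\beta<1/2$ therefore give the same optimal plans under every menu rule. Yet there is no forecast horizon, since an arbitrarily late reward can decide between $(0,0)$ and $(0,1)$. Thus identification of $\beta$ can fail if either history dependence or risk is removed.

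## 7. Conclusion

For regular programs, shared optimal plans force a statewise isomorphism of cores exactly when no finite forecast suffices for optimal choice. When a forecast horizon exists, the compatible programs that we construct generally leave any given parametric family. We have not settled identification within each family in that case, and we have not treated infinite state spaces.

## Appendix A. Remaining Proofs

### A.1. Splicing

A plan $\pi$ *reaches* $(x_0,\dots,x_t)$ if $x_{k+1}\in S(x_k,\pi(x_0,\dots,x_k))$ for all $k<t$. Two histories are *separate* if neither is an initial segment of the other.

**Lemma A.1.** *Every $\xi\in\Pi_x$ reaches at least $2^k$ histories of date $k|X|$. For each $y\in X$, it reaches arbitrarily late histories ending in $y$, and two separate histories ending in $y$.*

*Proof.* If only one history of date $|X|$ were reached, it would contain a simple cycle on which every action has one successor. A policy using those actions would violate (R). So at least two are reached, and we iterate.

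Next, let $Y$ be the set of last states of reached histories. At each state in $Y$, choose an action that $\xi$ uses there on a reached history. Then $Y$ is closed under any policy with these actions, so $Y=X$. Applying this to the continuations of $\xi$ gives the remaining claims. ∎

Let $h_1,\dots,h_M$ be pairwise separate histories reached by $\xi\in\Pi_x$, with dates $t_i$ and last states $y_i$. To *splice* $\zeta_i\in\Pi_{y_i}$ at $h_i$ is to replace the continuation of $\xi$ from $h_i$ by $\zeta_i$. By (1), the new plan has value
$$\Phi\big(U(\zeta_1),\dots,U(\zeta_M)\big),$$
where the *splice map* $\Phi\colon\prod_iI_{y_i}\to I_x$ is a finite composition of aggregators with their other arguments held fixed. It is $C^2$, maps $\prod_iK_{y_i}$ into $K_x$, and satisfies
$$m^{t_i}\le\partial_i\Phi\le\lambda^{t_i}.$$

If the $h_i$ are all the reached histories of date $n$, we call $\Phi$ a *full splice map of date $n$*. It depends only on the actions before date $n$, so there are finitely many. Unfolding the definition shows that the blocks of order $n$ are the sets $\Phi(C)$, where $\Phi$ is a full splice map of date $n$ and $C$ is a product of components.

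### A.2. Proof of Theorem 3.1

**Step 1: windows.** Let $\xi\in\Pi_x$ reach a history $h$ of date $n$ ending in $y$, and let $\Phi$ be the splice map at $h$. We call
$$J=\Phi([\underline v(y),\bar v(y)])$$
a *window of depth $n$* for $K_x$. It contains $U(\xi)$, has both endpoints in $K_x$, and has length at most $\lambda^nL$.

The map $\Phi$ is a composition of $n$ maps of one variable with derivatives in $[m,\lambda]$. If $H$ bounds the second derivatives of the aggregators, then
$$|\ln\Phi'(s)-\ln\Phi'(s')|\le\sum_{k\ge0}\frac Hm\lambda^kL=:D.$$
Extend $h$ by one reached step. The new window is the image under $\Phi$ of a subinterval of $[\underline v(y),\bar v(y)]$ of length at least $m\ell$. It therefore lies in $J$ and has length at least $c|J|$, where $c=e^{-D}m\ell/L\in(0,1)$. This has two consequences.

- **(W1)** If $0<\eta<\ell$, every point of $K_x$ lies in a window with length in $[c\eta,\eta]$.
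- **(W2)** Every window $[p,q]$ contains two windows of the next depth, one containing $p$ and one containing $q$, each of length at least $c(q-p)$.

For (W1), take a plan with the given value and follow a reached path until the length first falls to $\eta$ or below. For (W2), splice a worst or a best plan at $h$, which leaves the window unchanged, and extend $h$ by one step.

**Step 2: balanced boxes.** By Lemma A.1, choose $n$ so that every element of $\Pi_x$ reaches at least $1+4/c$ histories of date $n$. Choose $\delta\in(0,\ell)$ so that each partial derivative of each full splice map of date $n$ varies by a factor of at most two on any box with sides at most $\delta$. Put $\eta=m^n\delta$.

Fix $\xi\in\Pi_x$. Write $U(\xi)=\Phi(u_1,\dots,u_M)$, where $\Phi$ is its full splice map of date $n$ and $u_i\in K_{y_i}$ are its continuation values. Let $g_i=\partial_i\Phi(u)\in[m^n,1]$. By (W1) there are windows $J_i^0\ni u_i$ with
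$$c\eta\le g_i|J_i^0|\le\eta.$$
The box $Q^0=\prod_iJ^0_i$ has sides at most $\delta$, so $g_i/2\le\partial_i\Phi\le2g_i$ on $Q^0$.

Call a product of windows $Q=\prod_i[p_i,q_i]\subset Q^0$ *balanced* if the smallest of the weights $g_i(q_i-p_i)$ is at least $c$ times the largest. The box $Q^0$ is balanced.

Let $Q$ be balanced, with largest weight $\mu$ at index $i$. Replace $[p_i,q_i]$ by each of the two windows in (W2), obtaining boxes $Q^-$ and $Q^+$. All their weights lie in $[c\mu,\mu]$, so both are balanced. Moreover,
$$\Phi(Q^-)\supset[\Phi(p),\Phi(p_i,q_{-i})],\qquad \Phi(Q^+)\supset[\Phi(q_i,p_{-i}),\Phi(q)],$$
and
$$\Phi(p_i,q_{-i})-\Phi(q_i,p_{-i})\ge\tfrac12(M-1)c\mu-2\mu\ge0.$$
Hence $\Phi(Q)=\Phi(Q^-)\cup\Phi(Q^+)$.

**Step 3: passage to the limit.** Given $t\in\Phi(Q^0)$, Step 2 yields nested balanced boxes whose images all contain $t$. Some side is refined infinitely often, so its length tends to zero. By balance, all the lengths do. The boxes shrink to a point, which lies in $\prod_iK_{y_i}$ because their vertices do. Thus $t\in K_x$.

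So $U(\xi)$ lies in the interval $\Phi(Q^0)\subset K_x$, whose length is at least $Mc\eta/2\ge\eta$. Since $\eta$ does not depend on $\xi$, every component of the compact set $K_x$ has length at least $\eta$. ∎

### A.3. Proof of Lemma 4.1

Suppose (3) fails for $\pi$ and $a,b\in\Gamma(x)$. A menu rule that offers $\{a,b\}$ at $(x)$ and then forces $\pi$ has no common optimal plan.

Conversely, assume (3) and fix $R$. Start with any plan obeying $R$ and revise it backward from date $n$. At history $h$, let $\pi$ be the plan already specified for the subsequent dates, and choose $a\in R(h)$ to maximize
$$B(x_h,a,v_\pi)+\hat B(x_h,a,\hat v_\pi).$$
By (3), this action maximizes each summand. Take a limit point of the resulting plans as $n\to\infty$. By continuity, its continuation values solve (2) in both programs, so it is $R$-optimal for both. ∎

### A.4. Proof of Proposition 5.4

We use a standard way of upgrading regularity in functional equations (see Járai, 2005). An increasing bijection preserves gaps, so $f_x$ maps each component of $K_x$ homeomorphically onto a component of $\hat K_x$.

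Fix $y$, and take a plan in $\Pi_x$ with two separate reached histories ending in $y$. Since $F$ carries plan values to plan values, the splice maps satisfy
$$f_x(\Phi(s,t))=\hat\Phi(f_y(s),f_y(t))\qquad(s,t\in K_y).\tag{4}$$

Fix $s_0\in K_y$. By Theorem 3.1, $\Phi(s_0,K_y)$ contains an interval. Monotone functions are differentiable almost everywhere, so $f_x$ is differentiable at $\Phi(s_0,t_0)$ for some $t_0\in K_y$. Solving (4) for $f_y(s)$ at $t=t_0$ shows that $f_y$ is differentiable at $s_0$, one-sidedly if $s_0$ is an endpoint. The same argument applies to $F^{-1}$, so all the derivatives are positive.

Differentiating (4) in each variable and dividing gives
$$f_y'(s)=f_y'(t)\,\frac{\partial_1\Phi}{\partial_2\Phi}(s,t)\;\frac{\partial_2\hat\Phi}{\partial_1\hat\Phi}\big(f_y(s),f_y(t)\big).$$
For fixed $t$ this is an ordinary differential equation for $f_y$. Hence $f_y$ is $C^1$ on each component, and analytic there if the programs are analytic.

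In the analytic case, take a one-argument splice map $\Phi$ at a history ending in $y$, so late that its window is shorter than every gap of $K_x$. The window lies in one component. Thus $\hat\Phi^{-1}\circ f_x\circ\Phi$ extends $f_y$ to an analytic increasing bijection between the convex hulls of $K_y$ and $\hat K_y$. With these extensions, both sides of
$$f_x(B(x,a,v))=\hat B(x,a,Fv)$$
are analytic on $[\underline v,\bar v]$. They agree on $K$, which has nonempty interior, so they agree throughout. ∎

### A.5. Proof of Theorem 5.1

**1 implies 2.** Choose $N\ge|X|$ so that $\lambda^{N-|X|}L$ is smaller than every gap of every $K_y$. Take $R$ and $x$ showing that $N$ is not a forecast horizon. Consider the vectors $u^{R'}(x,\cdot)$ for all $R'$ that agree with $R$ through date $N$.

If each advantage function between actions in $R(x)$ had a constant weak sign on these vectors, the actions would be totally preordered, and a top action would always be optimal. Hence
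$$\Delta(w')>0>\Delta(w'')$$
for some $\Delta$ and two such vectors $w'=u^{R'}(x,\cdot)$ and $w''=u^{R''}(x,\cdot)$.

Fix $y$ and suppose $w'(y)\ge w''(y)$; the other case is symmetric. Let $\xi'\in\Pi_y$ be the continuation from $(x,y)$ of an $R'$-optimal plan. Let $\xi''$ follow $\xi'$ for $N$ periods and obey $R''$ afterwards. Then
$$U(\xi'')\le w''(y)\le w'(y)=U(\xi').$$
At each history of date $|X|$, the continuation values of $\xi'$ and $\xi''$ differ by at most $\lambda^{N-|X|}L$, so they lie in the same component. Thus $U(\xi')$ and $U(\xi'')$ lie in one block of order $|X|$, which also contains $w''(y)$. As $y$ was arbitrary, $w'$ and $w''$ lie in one cell.

**2 implies 3.** Let $\Delta$ take both signs on the cell $\prod_y\Phi_y(C_y)$, where the $\Phi_y$ are full splice maps of date $|X|$. The composite $\Delta\circ(\Phi_y)_y$ then vanishes at an interior point of the box $\prod_yC_y$. So there is a plan $\pi$ with $\Delta(v_\pi)=0$ whose continuation value at each reached history $h$ of date $|X|$ is interior to $K_{x_h}$.

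By (A2), $\partial_k\Delta(v_\pi)\ne0$ for some state $k$. Choose distinct reached histories $h,h'$ of date $|X|$ starting at $k$, with continuation values $s_0,t_0$. Let $\Psi(s,t)$ be the value of $\Delta$ when these are replaced by $s,t$. Then $\Psi(s_0,t_0)=0$, and both partial derivatives are nonzero there. The implicit function theorem gives an open interval $O\ni s_0$ with this property:

> For each $s\in O$ there is $t\in K_{x_{h'}}$ such that $\Psi(s,t)=0$ and $\Psi(\cdot,t)$ is strictly monotone on $O$.

Let $\hat{\mathcal A}$ be regular and compatible with $\mathcal A$.

*Step 1: if $\zeta_1,\zeta_2\in\Pi_y$ and $\hat U(\zeta_1)=\hat U(\zeta_2)$, then $U(\zeta_1)=U(\zeta_2)$.*

Suppose not. Choose a reached extension $h^*$ of $h$ that ends in $y$ and is so late that any splice at $h^*$ leaves the continuation value at $h$ in $O$. Splicing $\zeta_1$ and $\zeta_2$ there produces distinct values $s_1,s_2\in O$. Take the $t$ associated with their midpoint, and splice one plan of value $t$ at $h'$ in both cases. The resulting plans $\pi_1,\pi_2$ differ only from $h^*$ onward, and
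$$\Delta(v_{\pi_1})\,\Delta(v_{\pi_2})<0,\qquad \hat v_{\pi_1}=\hat v_{\pi_2}=:\hat v.\tag{5}$$
By (3), this forces $\hat\Delta(\hat v)=0$.

Fix any state $j$. There are arbitrarily late histories that start at $j$, are reached by both plans, and are separate from $h^*$. When $j=k$, take extensions of $h'$. At such a history, splice the same continuation into both plans, choosing one whose $\hat U$-value differs from the present one.

If the history is late enough, both relations in (5) persist. The common vector moves in coordinate $j$ alone, by a nonzero amount that can be made arbitrarily small, and it remains a zero of $\hat\Delta$. Hence $\partial_j\hat\Delta(\hat v)=0$ for every $j$, contradicting (A2).

Step 1 gives surjections $g_y\colon\hat K_y\to K_y$ with $U=g_y\circ\hat U$ on $\Pi_y$. They are continuous because $\hat U$ is a quotient map from a compact space. For all corresponding splice maps,
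$$g_x\big(\hat\Phi(s_1,\dots,s_M)\big)=\Phi\big(g_{y_1}(s_1),\dots,g_{y_M}(s_M)\big)\qquad(s_i\in\hat K_{y_i}).\tag{6}$$

*Step 2: each $g_y$ is injective.*

Suppose $g_y(s)=g_y(s')$ with $s<s'$. Applying (6) at a late history from $y$ to $y$ yields such pairs with $\epsilon=s'-s>0$ arbitrarily small.

Fix a splice map $\hat\Phi$ at two separate histories ending in $y$, and let $\kappa$ bound all ratios of its partial derivatives. Let $J$ be a component of $\hat K_y$. Starting from $t_0=\min J$, define $t_{i+1}\in J$, for as long as possible, by
$$\hat\Phi(s,t_{i+1})=\hat\Phi(s',t_i).$$
The increments lie in $[\epsilon/\kappa,\kappa\epsilon]$, and the process stops only within $\kappa\epsilon$ of $\max J$. By (6) and strict monotonicity of $\Phi$, we have $g_y(t_{i+1})=g_y(t_i)$.

Letting $\epsilon\to0$ and using continuity, we find that $g_y$ is constant on $J$. By Theorem 3.1, $\hat K_y$ has finitely many components, so $K_y$ is finite. This contradicts Theorem 3.1 for $\mathcal A$.

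*Step 3: each $g_y$ is increasing.*

Fix $\xi\in\Pi_x$, and let $J$ be the component of $\hat K_x$ containing $\hat U(\xi)$. Being continuous and injective, $g_x$ is strictly monotone on $J$. For each $y$, the splice map of $\xi$ at a late enough history ending in $y$ sends all of $\hat K_y$ into $J$. By (6), every $g_y$ is strictly monotone on its whole domain, in the same direction as $g_x$ on $J$.

With $G=(g_x)$, we have
$$g_x(\hat B(x,a,\hat v))=B(x,a,G\hat v)\qquad(\hat v\in\hat K).$$
If the $g_x$ were decreasing, (3) would fail for any plan $\pi'$ with $\Delta(v_{\pi'})\ne0$, and such plans exist. So they are increasing, and $G^{-1}$ is a statewise isomorphism of the cores.

**3 implies 1, and the last claim.** Suppose $N\ge1$ is a forecast horizon. Considering menu rules that offer two actions and then force a plan, we obtain
$$\Delta(v_\pi)\,\Delta(v_{\pi'})\ge0\quad\text{whenever $\pi$ and $\pi'$ agree before date $N$.}\tag{7}$$

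Let $E_x$ be the finite set of endpoints of $I_x$ and of the blocks of $K_x$ of orders $0,\dots,N$. It contains $\underline v(x)$ and $\bar v(x)$. Choose a polynomial $p_x$ that vanishes on $E_x$ and has $p_x'(\bar v(x))=1$. Define
$$\psi_x(t)=t-\epsilon p_x(t),\qquad \hat B(x,a,v)=\psi_x(B(x,a,v)).$$

For small $\epsilon>0$, each $\psi_x$ is an increasing diffeomorphism of $I_x$, and (A1) holds for $\hat B$. The functions $\Delta$ and $\hat\Delta$ have the same sign everywhere, and at their zeros their gradients are positive multiples of each other. This gives (A2). The extreme values $\underline v,\bar v$ are unchanged, which gives (A3). So $\hat{\mathcal A}$ is regular. It is analytic if $\mathcal A$ is, and it tends to $\mathcal A$ in $C^2$ as $\epsilon\to0$.

Since $\psi_x$ fixes $E_x$,
$$\hat B\Big(x,a,\prod_yJ_y\Big)=B\Big(x,a,\prod_yJ_y\Big)\tag{8}$$
whenever the $J_y$ are blocks of a common order less than $N$.

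Fix a plan $\pi$. Run (1) backward in both programs from the terminal value $\bar v$ at a late date. By (8) for order $0$, the two values at each history lie in the same component of $K_{x_h}$. Letting the terminal date grow, the same holds for the true continuation values $u(h)$ and $\hat u(h)$.

For $h$ of date $N$, let $J_h$ be this common component. For earlier histories put
$$J_h=B\Big(x_h,\pi(h),\prod_yJ_{(h,y)}\Big).$$
By (8), $\hat u(h)\in J_h$ throughout. Every point of $\prod_xJ_{(x)}$ equals $v_{\pi'}$ for some plan $\pi'$ that agrees with $\pi$ before date $N$. In particular, $\hat v_\pi=v_{\pi'}$ for such a plan. Now (7) gives (3), so the programs are compatible.

Suppose their cores were isomorphic under a statewise map $F$. Then $F\bar v=\bar v$, since $\bar v$ is the greatest element of both. Choose $\sigma$ with $T_\sigma\bar v=\bar v$. By Proposition 5.4 we may differentiate $FT_\sigma=\hat T_\sigma F$ from below at $\bar v$. This shows that $DT_\sigma(\bar v)$ is similar to
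$$D\hat T_\sigma(\bar v)=(1-\epsilon)\,DT_\sigma(\bar v).$$
That is impossible, because $DT_\sigma(\bar v)$ is nonnegative and irreducible and so has positive spectral radius. ∎

### A.6. Proof of Theorem 6.1

A statewise isomorphism of the full value spaces maps policy values to policy values, and hence one order interval onto the other. By uniqueness in (1) it matches plan values, so the programs are compatible.

Conversely, suppose they are compatible. Theorem 5.1 and Proposition 5.4 give an analytic statewise isomorphism of the order intervals. Use the units $w=v$, $e^{\nu v}$, $v^\nu$ and $v^\gamma$ in the four rows of Example 3.1, respectively. For fixed $(x,a)$, the aggregator becomes $W(Pw)$, where
$$W(t)=r+\beta t,\qquad W(t)=Ct^\beta,\qquad\text{or}\qquad W(t)=C(1+kt^{1/\theta})^\theta$$
according to the family, with $C,k>0$. In these units the isomorphism consists of strictly monotone analytic maps $\phi_x$ with
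$$\phi_x(W(Pw))=\hat W\Big(\sum_y\hat P_y\phi_y(w_y)\Big),\qquad P_y:=P(x,a,y).$$

Differentiation shows that $\hat P_y\phi_y'(w_y)/P_y$ is the same for all $y\in S(x,a)$. There are at least two such states, and their coordinates vary independently. The common value is therefore a constant $\kappa=\kappa(x,a)\ne0$.

Every state is a successor of some pair, so $\phi_y(w)=c_yw+d_y$ for all $y$. With $e=\hat Pd$, we obtain
$$\hat P_y=\kappa P_y/c_y,\qquad c_xW(t)+d_x=\hat W(\kappa t+e)\tag{9}$$
for $t$ in a nondegenerate interval. Thus $W$ is affine if and only if $\hat W$ is. As $\theta\ne1$, one program is an MDP if and only if the other is.

*MDPs.* Here $c_y>0$, and (9) gives $\kappa=c_x\beta/\hat\beta$. Summing $\hat P_y$ over $y$ shows that
$$P_\sigma(1/c)=(\hat\beta/\beta)(1/c).$$
Since $P_\sigma$ is stochastic and irreducible, $\hat\beta=\beta$ and $c$ is constant. Then (9) gives $\hat P=P$ and the stated formula for $\hat r$. The map $v\mapsto cv+d$ is an isomorphism on $\mathbb R^X$.

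*The other families.* Put $\tau=W'/W''$. By (9),
$$\hat\tau(\kappa t+e)=\kappa\tau(t).\tag{10}$$
In the risk-sensitive and Epstein–Zin families, respectively,
$$\tau(t)=\frac t{\beta-1}\qquad\text{and}\qquad\tau(t)=\frac\theta{1-\theta}\big(t+kt^{1+1/\theta}\big).$$
The second function is not affine, because $\theta\ne-1$. So the two programs belong to the same family.

In the risk-sensitive family, (10) gives $e=0$ and $\hat\beta=\beta$. In the Epstein–Zin family, differentiating (10) shows that $\tau''/\tau'''=\theta t/(1-\theta)$ obeys the same transformation rule. Hence $e=0$ and $\hat\theta=\theta$. In both families $\kappa>0$, since the arguments of $W$ and $\hat W$ are positive. In the Epstein–Zin family, (10) then gives $\hat k\kappa^{1/\theta}=k$.

In either family, $\hat W(\kappa t)$ is now a positive constant multiple of $W(t)$ on all of $(0,\infty)$. Since $W$ is not constant on any interval, (9) forces $d_x=0$ and identifies the multiple as $c_x$. Thus $w\mapsto(c_xw_x)_x$ conjugates the programs on $(0,\infty)^X$.

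In the original units, each coordinate of this map is a monotone bijection that is increasing on an interval. The map is therefore a statewise isomorphism of the full value spaces. ∎

## References

Abbring, J. H. and Daljord, Ø. (2020). Identifying the discount factor in dynamic discrete choice models. *Quantitative Economics* 11, 471–501.

Astels, S. (2000). Cantor sets and numbers with restricted partial quotients. *Transactions of the American Mathematical Society* 352, 133–170.

Batra, N. (2026). From optimal actions to world models: Identifiability of transition kernels in discounted MDPs. arXiv:2608.07301.

Bès, C. and Sethi, S. P. (1988). Concepts of forecast and decision horizons: Applications to dynamic stochastic optimization problems. *Mathematics of Operations Research* 13, 295–310.

Boker, U., Henzinger, T. A. and Otop, J. (2015). The target discounted-sum problem. *Proceedings of LICS*.

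Cabrelli, C., Hare, K. and Molter, U. (1997). Sums of Cantor sets. *Ergodic Theory and Dynamical Systems* 17, 1299–1313.

Cao, H., Cohen, S. N. and Szpruch, Ł. (2021). Identifiability in inverse reinforcement learning. *Advances in Neural Information Processing Systems* 34.

Chatterjee, K., Forejt, V. and Wojtczak, D. (2013). Multi-objective discounted reward verification in graphs and MDPs. *Proceedings of LPAR*.

Haskell, W. B. (2026). History-dependent recursive preferences in Markov decision processes. arXiv:2607.16538.

Járai, A. (2005). *Regularity Properties of Functional Equations in Several Variables*. Springer.

Koopmans, T. C. (1960). Stationary ordinal utility and impatience. *Econometrica* 28, 287–309.

Magnac, T. and Thesmar, D. (2002). Identifying dynamic discrete decision processes. *Econometrica* 70, 801–816.

Main, J. C. A. and Randour, M. (2025). Mixing any cocktail with limited ingredients: On the structure of payoff sets in multi-objective MDPs and its impact on randomised strategies. arXiv:2502.18296.

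Newhouse, S. E. (1979). The abundance of wild hyperbolic sets and non-smooth stable sets for diffeomorphisms. *Publications Mathématiques de l'IHÉS* 50, 101–151.

Ng, A. Y., Harada, D. and Russell, S. (1999). Policy invariance under reward transformations: Theory and application to reward shaping. *Proceedings of ICML*.

Rabin, M. O. (1963). Probabilistic automata. *Information and Control* 6, 230–245.

Rawat, P. and Rust, J. (2026). Dynamic discrete choice and inverse reinforcement learning: Inferring preferences and beliefs from human behavior. arXiv:2608.24362.

Sargent, T. J. and Stachurski, J. (2025). Dynamic programs on partially ordered sets. *SIAM Journal on Control and Optimization*.

Stachurski, J. and Zhang, J. (2026). Isomorphic dynamic programs. arXiv:2605.22076.
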